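# A SHORT PROOF OF THE GOULD–TOLLE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould and Tolle showed that, for finitely many constraints in $R^n$ that are differentiable at a feasible point, Guignard's qualification holds exactly when Kuhn–Tucker multipliers exist for every continuous objective function that is differentiable and has a constrained local maximum at that point. A short, self-contained proof is given. The objective function needed for the necessity half is the smaller of an affine function and a multiple of the distance to the constraint set, and its differentiability at the point is read off from a single inequality.

**1. Introduction.** We are concerned with multiplier rules for the following problem, in which $D$ is an arbitrary set.

*Problem* 1. Maximize $f(x)$ over the points $x\in D\subseteq R^n$ satisfying

$$g_i(x)\le 0,\quad i\in I=\{1,\dots,m\},\qquad r_i(x)=0,\quad i\in E=\{1,\dots,k\}.$$

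A constraint qualification is a hypothesis on $g$, $r$ and $D$ under which multipliers exist at a local solution, whatever the objective function. Kuhn and Tucker [8] gave one in 1951. In 1967, Abadie [1] and Varaiya [11] brought the cone of tangents into the subject, and in 1969 Guignard [5] gave a qualification that involves only the polar of this cone. In 1971, Gould and Tolle [4] proved that this polar condition is necessary as well as sufficient.

The difficulty in their theorem is a construction. Let $S$ be the constraint set, and let $y$ be polar to the cone of tangents to $S$ at $x_0$. One must find a continuous function that has gradient $y$ at $x_0$ and a local maximum on $S$ there. The proofs known to us have two stages. First, a compactness argument gives the estimate

$$\langle y,x-x_0\rangle\le o(\|x-x_0\|),\qquad x\in S. \tag{1.1}$$

Second, a function is built to absorb the error term. Gould and Tolle do this with a sequence of circular cones, two sequences of radii and a piecewise linear interpolation. Rockafellar and Wets [10, Theorem 6.11] take the supremum of the left side of (1.1) over the feasible points within each radius, and regularize it by integral averages, which yields a smooth function. Mordukhovich [9, Theorem 1.30] gives smooth constructions in suitable Banach spaces, and also a very short construction that alters the affine function on $S$ alone. The last of these is generally discontinuous, so it does not give the theorem of [4] (see Remark 2).

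Here the second stage is replaced by the formula

$$f(x)=\min\{\langle y,x-x_0\rangle,\ \|y\|\operatorname{dist}(x,S)\}. \tag{1.2}$$

It is evident that $f$ is continuous and is maximized on $S$ at $x_0$. That its gradient is $y$ follows directly from the definition of the cone of tangents, by an argument of about the length previously spent on (1.1) alone. No error function has to be chosen, interpolated or smoothed.

Two known ideas lie behind (1.2); for both, see Kruger [7] and Mordukhovich [9, §1.3]. Vectors of length at most one that satisfy (1.1) are Fréchet subgradients of the distance function. Also, a Fréchet subgradient becomes a gradient when one takes the minimum with the corresponding affine function. Our contribution is to combine these ideas for the present purpose and to verify the combination in one step. Neither fact is assumed below, and Farkas' lemma is proved as well.

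**2. Notation and terminology.** Let

$$S=\{x\in D: g_i(x)\le 0,\ i\in I;\ r_i(x)=0,\ i\in E\},$$

and fix $x_0\in S$. Either or both of $I$ and $E$ may be empty. As in [4], the constraints and all *objective functions* are real functions on $R^n$, continuous on an open set containing $D$ and (Fréchet) differentiable at $x_0$. A *constrained* maximum is a maximum relative to $S$. Put

$$
\begin{aligned}
I_0&=\{i\in I: g_i(x_0)=0\},\\
C_0&=\{v\in R^n:\langle \nabla g_i(x_0),v\rangle\le 0,\ i\in I_0\},\\
L_0^\perp&=\{v\in R^n:\langle \nabla r_i(x_0),v\rangle=0,\ i\in E\},\\
d(x)&=\inf\{\|x-s\|: s\in S\}.
\end{aligned}
$$

The norm is Euclidean. The function $d$ vanishes on $S$, and $|d(x)-d(z)|\le\|x-z\|$ by the triangle inequality. The set $S$ need not be closed.

DEFINITION 1. The *polar cone* of $A\subseteq R^n$ is the convex cone $A'=\{y:\langle y,v\rangle\le0\text{ for all }v\in A\}$.

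DEFINITION 2. The *cone of tangents* $T(S,x_0)$ consists of all limits of sequences $\lambda_j(s_j-x_0)$ with $\lambda_j\ge0$, $s_j\in S$ and $s_j\to x_0$. Its polar is written $T'(S,x_0)$.

DEFINITION 3. Let $K$ be the set of vectors

$$\sum_{i\in E}\psi_i\nabla r_i(x_0)+\sum_{i\in I_0}u_i\nabla g_i(x_0),\qquad \psi_i\in R,\quad u_i\ge0,$$

an empty sum being zero. We call $(g,r,D)$ *Lagrange regular* at $x_0$ if $\nabla f(x_0)\in K$ whenever $f$ is an objective function with a constrained local maximum at $x_0$.

The relation $\nabla f(x_0)\in K$ is the usual Kuhn–Tucker system, since the complementarity conditions $u_ig_i(x_0)=0$ say just that $u_i=0$ for $i\notin I_0$.

**3. Statement of the theorem.** Under the assumptions of §2, the result of [4] reads as follows.

THEOREM (Gould and Tolle). *Lagrange regularity of $(g,r,D)$ at $x_0$ is equivalent to the equality*

$$(C_0\cap L_0^\perp)'=T'(S,x_0).$$

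For inequality constraints alone the left side is $C_0'$. For equality constraints alone it is the span of the vectors $\nabla r_i(x_0)$.

**4. Proof of the theorem.** There are three lemmas. The first two are classical, and the third contains the simplification.

LEMMA 4.1 (Farkas). *Let $a_1,\dots,a_p,b\in R^n$. Suppose that $\langle b,v\rangle\le0$ whenever $\langle a_i,v\rangle\le0$ for all $i$. Then $b$ is a nonnegative combination of the $a_i$.*

We use the familiar induction; see Gale [3] and Bartl [2]. A short geometric proof is given by Kager [6].

*Proof.* If $p=0$, the choice $v=b$ gives $b=0$. Let $p\ge1$. If the hypothesis holds with $a_p$ omitted, we are done by induction. Otherwise some $w$ has $\langle b,w\rangle>0$ and $\langle a_i,w\rangle\le0$ for $i<p$. Then $\langle a_p,w\rangle>0$, and we scale $w$ so that $\langle a_p,w\rangle=1$.

For $a\in R^n$ write $\bar a=a-\langle a,w\rangle a_p$. Then $\bar a_p=0$ and $\langle\bar a,v\rangle=\langle a,\,v-\langle a_p,v\rangle w\rangle$. Applying the hypothesis to $v-\langle a_p,v\rangle w$, we see that $\langle\bar b,v\rangle\le0$ whenever $\langle \bar a_i,v\rangle\le0$ for all $i<p$. By induction, $\bar b=\sum_{i<p}u_i\bar a_i$ with $u_i\ge0$. This says that

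$$b=\sum_{i<p}u_ia_i+\Big(\langle b,w\rangle-\sum_{i<p}u_i\langle a_i,w\rangle\Big)a_p,$$

and the last coefficient is positive. ∎

LEMMA 4.2 (Varaiya [11]). *A function $f$ that is differentiable at $x_0$ and has a constrained local maximum there satisfies $\nabla f(x_0)\in T'(S,x_0)$.*

*Proof.* Let $\lambda_j(s_j-x_0)\to v$ as in Definition 2. For large $j$,

$$0\ge\lambda_j\big(f(s_j)-f(x_0)\big)=\langle\nabla f(x_0),\lambda_j(s_j-x_0)\rangle+o(1)\,\|\lambda_j(s_j-x_0)\|.$$

In the limit, $\langle\nabla f(x_0),v\rangle\le0$. ∎

LEMMA 4.3. *Let $y\in T'(S,x_0)$. Then*

$$f(x)=\min\{\langle y,x-x_0\rangle,\ \|y\|\,d(x)\}$$

*is continuous on $R^n$, attains its maximum over $S$ at $x_0$, and is differentiable at $x_0$ with $\nabla f(x_0)=y$.*

*Proof.* Translate so that $x_0=0$. Since $d$ is continuous and vanishes on $S$, the function $f$ is continuous and $f\le0=f(0)$ on $S$.

It remains to show that $f(x)=\langle y,x\rangle+o(\|x\|)$. Suppose not. As $f(x)\le\langle y,x\rangle$ everywhere, there are $\varepsilon>0$ and nonzero points $x_j\to0$ with $f(x_j)<\langle y,x_j\rangle-\varepsilon\|x_j\|$. Then $f(x_j)=\|y\|\,d(x_j)$, so by the definition of $d$ there are $s_j\in S$ with

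$$\|y\|\,\|x_j-s_j\|<\langle y,x_j\rangle-\varepsilon\|x_j\|. \tag{4.1}$$

The right side of (4.1) is at most $\|y\|\,\|x_j\|$, and the left side is at least $\langle y,x_j-s_j\rangle$. These two bounds give, respectively,

$$\|x_j-s_j\|<\|x_j\|\qquad\text{and}\qquad\langle y,s_j\rangle>\varepsilon\|x_j\|.$$

By the first, $\|s_j\|<2\|x_j\|$. Hence $s_j\to0$, and a subsequence of $s_j/\|x_j\|$ converges to some $v\in T(S,0)$. By the second, $\langle y,v\rangle\ge\varepsilon$, contrary to $y\in T'(S,0)$. ∎

*Proof of the theorem.* The cone $K$ consists of the nonnegative combinations of the gradients at $x_0$ of the functions

$$g_i\quad(i\in I_0),\qquad r_i,\ -r_i\quad(i\in E).$$

The polar of this set of gradients is $C_0\cap L_0^\perp$. So $K=(C_0\cap L_0^\perp)'$, by Lemma 4.1 and its trivial converse. Each of the listed functions attains its maximum over $S$ at $x_0$, so Lemma 4.2 gives $K\subseteq T'(S,x_0)$.

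By Lemmas 4.2 and 4.3, the gradients at $x_0$ of the objective functions with a constrained local maximum there are exactly the vectors of $T'(S,x_0)$. Lagrange regularity therefore means that $T'(S,x_0)\subseteq K$. By the preceding paragraph, this is equivalent to $T'(S,x_0)=(C_0\cap L_0^\perp)'$. ∎

**5. Remarks.**

*Remark* 1. It is noted without proof in [4, Remark 1] that the theorem survives if only everywhere differentiable objective functions are admitted. The function (1.2) need not be of this kind, so we add a short argument. For each $y\in T'(S,x_0)$ we construct a concave, continuously differentiable $F$ on $R^n$ with $\nabla F(x_0)=y$, whose only maximizer over $S$ is $x_0$. The existence of such functions is known [9, Theorem 1.30] (see also [10, Theorem 6.11]), and summing over dyadic scales is a standard device.

Take $x_0=0$. If $y=0$, let $F(x)=-\|x\|^2$. Otherwise we may scale so that $\|y\|=1$. The function $f$ of Lemma 4.3 is nonpositive on $S$ and equals $\langle y,x\rangle+o(\|x\|)$. Hence for each $j\ge0$ there is a $\delta_j>0$ such that

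$$\langle y,x\rangle\le2^{-j-1}\|x\|\qquad\text{for } x\in S,\ \|x\|<\delta_j. \tag{5.1}$$

Put

$$h_j(x)=\sqrt{\delta_j^2+3\|x\|^2}-\delta_j,\qquad F(x)=\langle y,x\rangle-\|x\|^2-\sum_{j=0}^\infty2^{-j}h_j(x).$$

Each $h_j$ is nonnegative, convex and smooth, with $h_j(0)=0$, $\nabla h_j(0)=0$ and $\|\nabla h_j\|\le\sqrt3$. Thus the series and its termwise gradient converge uniformly on bounded sets. It follows that $F$ is concave and continuously differentiable, with $F(0)=0$ and $\nabla F(0)=y$.

We claim that $F(x)\le-\|x\|^2$ for $x\in S$. This is clear if $\langle y,x\rangle\le0$. Otherwise choose $j\ge0$ with

$$2^{-j-1}\|x\|<\langle y,x\rangle\le2^{-j}\|x\|.$$

By (5.1), $\|x\|\ge\delta_j$, so $\delta_j^2+3\|x\|^2\ge(\delta_j+\|x\|)^2$. Therefore $2^{-j}h_j(x)\ge2^{-j}\|x\|\ge\langle y,x\rangle$, which proves the claim.

With $F$ in place of $f$, the proof in §4 gives the theorem for any class of objective functions that contains the concave, continuously differentiable functions on $R^n$.

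*Remark* 2. The closest predecessor of (1.2) is the function in the proof of [9, Theorem 1.30(i)]. For $x_0=0$ it equals $\min\{\langle y,x\rangle,0\}$ on $S$ and $\langle y,x\rangle$ off $S$. To see that it need not be an objective function, take $D=R^2$, the single constraint $g(\xi,\eta)=\eta-\xi^2$, and $y=(0,1)$. The function then jumps by $t^2$ at each point $(t,t^2)$ with $t\ne0$, so it is continuous on no neighborhood of the origin. Formula (1.2) has the same values on $S$, and the distance term extends them to a Lipschitz function on $R^n$.

## REFERENCES

[1] J. ABADIE, *On the Kuhn–Tucker theorem*, Nonlinear Programming, J. Abadie, ed., John Wiley, New York, 1967, pp. 21–36.

[2] D. BARTL, *A short algebraic proof of the Farkas lemma*, SIAM J. Optim., 19 (2008), pp. 234–239.

[3] D. GALE, *The Theory of Linear Economic Models*, McGraw-Hill, New York, 1960.

[4] F. J. GOULD AND J. W. TOLLE, *A necessary and sufficient qualification for constrained optimization*, SIAM J. Appl. Math., 20 (1971), pp. 164–172.

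[5] M. GUIGNARD, *Generalized Kuhn–Tucker conditions for mathematical programming problems in a Banach space*, SIAM J. Control, 7 (1969), pp. 232–241.

[6] W. KAGER, *A short simple proof of closedness of convex cones and Farkas' lemma*, arXiv:2208.11678, 2022.

[7] A. YA. KRUGER, *On Fréchet subdifferentials*, J. Math. Sci., 116 (2003), pp. 3325–3358.

[8] H. W. KUHN AND A. W. TUCKER, *Nonlinear programming*, Proc. Second Berkeley Symposium on Mathematical Statistics and Probability, J. Neyman, ed., University of California Press, Berkeley, 1951, pp. 481–492.

[9] B. S. MORDUKHOVICH, *Variational Analysis and Generalized Differentiation I: Basic Theory*, Springer, Berlin, 2006.

[10] R. T. ROCKAFELLAR AND R. J-B WETS, *Variational Analysis*, Springer, Berlin, 1998.

[11] P. VARAIYA, *Nonlinear programming in Banach space*, SIAM J. Appl. Math., 15 (1967), pp. 284–293.
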